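# Learning Local Transductions is Hard Even with Almost Exponentially Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fine morphism replaces each input symbol by one output symbol or deletes it. Jansche proved that deciding whether a fine morphism fits a dictionary is NP-complete, which makes these maps hard to learn when the hypothesis must also be a fine morphism. We show that they remain hard to learn when the hypothesis is any one-pass program with bounded memory. Let $n$ bound the alphabet size and the string length, and fix $C\ge1$ and $0<\gamma<1$. Unless NP = RP, no polynomial-time learner succeeds using hypotheses with $(\log n)^C$ bits of memory. Unless NP has randomized quasi-polynomial algorithms, the same holds for $2^{(\log n)^{1-\gamma}}$ bits. In both cases the learner cannot even come within edit distance $n^{1-\gamma}$ of the correct output with inverse-polynomial probability.

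**Keywords:** Machine learning, morphisms, subsequential transducers, streaming algorithms, label cover, edit distance

## 1. Introduction

Many string mappings in language processing, such as those from spelling to pronunciation, are learned from dictionaries in which inputs and outputs are not aligned. A common model is a local transduction, whose output at each position depends on a small window of the input. The simplest case in which alignment is an issue is that of *fine morphisms*, where every symbol is either deleted or replaced by a single symbol, regardless of context.

Jansche (2004) proved that it is NP-complete to decide whether some fine morphism is consistent with a given dictionary. This obstructs learners that must return a fine morphism. Practical learners are free to use more context or more states (see, for example, Oncina et al., 1993), and the reduction does not constrain them. In its dictionaries the output depends only on the length of the input, so a transducer with six states fits them all.

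Other hardness results for morphisms also concern the existence of a fitting morphism (Ehrenfeucht and Rozenberg, 1979; Fernau et al., 2016). The closest work on hypotheses larger than the target concerns automata. Pitt and Warmuth (1993) showed that the smallest consistent DFA cannot be approximated within any polynomial of its size unless P = NP. Chalermsook et al. (2014) obtained the optimal gap in terms of the sample size, and Dumitru et al. (2026) proved inapproximability for Moore and Mealy machines. Kearns and Valiant (1994) ruled out all representations of the hypothesis, under cryptographic assumptions. All of these automata results need targets with a growing number of states.

Our targets are fine morphisms with binary output, so they have one state. Our hypotheses are subsequential transducers, which may be described succinctly and may have far more states than the learner has time to list. We show that learning is NP-hard even with $2^{(\log n)^C}$ states, and quasi-NP-hard even with $2^{2^{(\log n)^{1-\gamma}}}$ states. The proof is a reduction from label cover. On its yes-instances a fine morphism is always exactly right. On its no-instances every such transducer makes more than $n^{1-\gamma}$ edit errors, except with probability $2^{-n^{\Omega(1)}}$.

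Section 2 defines the learning problem. Section 3 gives the reduction, its analysis, and its consequences. Section 4 discusses the limits of the result.

## 2. The learning problem

### 2.1. Morphisms of free monoids

The input alphabet is $\Sigma$, the output alphabet is $\Gamma=\{0,1\}$, and $\varepsilon$ is the empty string. We write $[M]=\{0,\dots,M-1\}$, and logarithms are to base 2.

DEFINITION 1 (Fine morphism). A morphism $f:\Sigma^*\to\Gamma^*$ is *fine* if it maps every symbol into $\Gamma\cup\{\varepsilon\}$. It is *consistent* with a dictionary $D$, a finite multiset of string pairs, if $f(x)=y$ for all $\langle x,y\rangle\in D$.

### 2.2. Hypotheses with bounded memory

DEFINITION 2 (Transducer, streaming program). A *transducer* is a complete deterministic finite automaton that writes a string over $\Gamma$ at the start, on every transition, and at the end of the input. The last of these strings may depend on the state reached. A *streaming program with $s$ bits of memory* is a transducer with state set $\{0,1\}^s$ whose transition and output functions are given by Boolean circuits.

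Thus all our transducers are subsequential. An explicit transducer of polynomial size needs $O(\log n)$ bits of memory, and a sliding window of width $j$ needs $O(j\log|\Sigma|)$ bits. A recurrent network whose hidden state occupies $s$ bits is a streaming program with $s$ bits of memory, however many parameters it has.

### 2.3. Loss function and weak learning

Let $\mathrm{Lev}$ denote Levenshtein distance with unit costs. We ask very little of the learner.

DEFINITION 3 (Weak learner). Let $0<\gamma<1$. A *$\gamma$-weak learner with memory $s(n)$* is a randomized algorithm with the following behavior. It receives $n$, an alphabet with $|\Sigma|\le n$, and independent examples $\langle x,f(x)\rangle$. Here $f$ is an unknown fine morphism, and $x$ follows an unknown distribution on strings of length at most $n$. In time polynomial in $n$ it returns a streaming program $h$ with at most $s(n)$ bits of memory, such that
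$$\Pr\big[\mathrm{Lev}(h(x),f(x))\le n^{1-\gamma}\big]\ge n^{-O(1)}.$$
The probability is over the training examples, the learner's coins, and a fresh $x$. The implied constant depends only on the learner.

A PAC learner for zero–one loss that respects the memory bound is a $\gamma$-weak learner for every $\gamma$.

## 3. Computational complexity

### 3.1. Label cover

PROBLEM 1 (Label Cover with soundness $\delta$). *Instance:* A bipartite multigraph $(U,V,E)$, a label set $A$, and a map $\pi_e:A\to A$ for each edge. A labeling $\phi:U\cup V\to A$ *satisfies* $e=(u,v)$ if $\pi_e(\phi(u))=\phi(v)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling. *Question:* Is the value 1, or is it at most $\delta$?

We write $Z=U\cup V$ and $R=|A|$, and $N$ for the size of the instance, including the tables of the $\pi_e$. We use two published results.

**(LC1)** For every constant $\alpha>0$, Label Cover with soundness $(\log N)^{-\alpha}$ is NP-hard (Dinur and Steurer, 2014, building on Moshkovitz and Raz, 2010).

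**(LC2)** For every $j\ge1$, 3SAT on formulas of size $m$ reduces in time $m^{O(j)}$ to Label Cover with soundness $2^{-j}$ (Arora et al., 1998; Raz, 1998).

### 3.2. Reduction

An example consists of independent rounds. The output of a round is a run of zeros whose length encodes a number $c$, followed by a random payload. The input begins with random tables that assign a number to every label of every vertex. Only then does it reveal an edge. Each labeling of that edge offers a way of recovering $c$ from the tables, but a machine with little memory can exploit only a few of them. It must therefore have kept track of a few labels per vertex that fit together on the edge. The payload is too long to store, which prevents the machine from postponing its answer.

Fix an instance and an integer $s\ge1$. Put
$$\sigma=3s,\qquad k=8\sigma+12,\qquad K=32k.$$
Let $T$ be the least positive integer with $2^T\ge(2(R+1)TK^2)^{2k}$, so that $T=O(k\log(kR))$. Put
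$$B=2TK^2,\qquad M=(R+1)B,$$
and note that $2^T\ge M^{2k}$.

DEFINITION 4 (Alphabet). The alphabet $\Sigma$ has symbols $0_{z,a}$ and $1_{z,a}$ for all $z\in Z$ and $a\in A$. For $y\in\Gamma^*$, the string $y_{z,a}$ is obtained by attaching this subscript to every symbol of $y$. A labeling $\phi$ defines the fine morphism $f_\phi$ that maps $y_{z,a}$ to $y$ if $\phi(z)=a$, and to $\varepsilon$ otherwise.

DEFINITION 5 (Random data of a round). Make the following choices, all uniform and independent.

1. A table $r^0$ indexed by $Z\times A$. Its entries are drawn from $[RB]$ in the rows belonging to $U$, and are zero in the other rows.
2. Tables $r^1,\dots,r^T$ indexed by $Z\times A$. Their entries are drawn from $[K^2]$ in the rows belonging to $U$, and from $[K]$ in the other rows.
3. An edge $e=(u,v)$, bits $c_1,\dots,c_T$, a vector $b\in\{0,1\}^A$, and a payload $w\in\{0,1\}^{\sigma+10}$.

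Put $r=\sum_{i=0}^T r^i$ and $c=\sum_{i=1}^Tc_i$, and for $a\in A$ let
$$t_a=r_{u,a}+r_{v,\pi_e(a)}+c.$$
All $t_a$ and all entries of $r$ lie in $[M]$. Finally define $p^0,p^1\in[M]^A$ by setting $p^{b_a}_a=t_a$ and drawing each $p^{1-b_a}_a$ independently and uniformly from $[M]$.

DEFINITION 6 (Round gadget). With products denoting concatenation in a fixed order, let
$$\begin{aligned}
X_i&=\prod_{z,a}(0^{r^i_{z,a}})_{z,a}\qquad(0\le i\le T),\\
Y_0&=\prod_{z\notin\{u,v\},\,a}(0^{M-r_{z,a}})_{z,a}\ \prod_a(0^{M-p^0_a})_{u,a},\\
W_0&=\prod_{a:\,b_a=0}(0^M1w)_{u,a},\\
Y_1&=\prod_a(0^{M+p^0_a-p^1_a})_{u,a},\\
W_1&=\prod_{a:\,b_a=1}(1w)_{u,a},\\
Y_2&=\prod_{a:\,b_a=0}(0^{M-p^0_a+p^1_a})_{u,a}\ \prod_{a:\,b_a=1}(0^{2M})_{u,a}.
\end{aligned}$$
A *round* is the pair
$$\big\langle X_0\cdots X_T\,Y_0W_0Y_1W_1\,Y_2,\ \ 0^{|Z|M-c}\,1\,w\,0^{2M}\big\rangle.$$
Its *head* is its input string without $Y_2$.

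For a small illustration, disregard the prescribed ranges. Take a single edge with two labels and the identity map. Let $M=8$, $r_u=(3,1)$, $r_v=(1,4)$ and $c=1$, so that $t=(5,6)$. Let $b=(0,1)$, $p^0=(5,2)$ and $p^1=(7,6)$. The two satisfying labelings give the following images, and both rows spell $0^{15}1w0^{16}$.

| | $X_0\cdots X_T$ | $Y_0$ | $W_0$ | $Y_1$ | $W_1$ | $Y_2$ |
|---|---|---|---|---|---|---|
| first label | $0^4$ | $0^3$ | $0^81w$ | $0^6$ | $\varepsilon$ | $0^{10}$ |
| second label | $0^5$ | $0^6$ | $\varepsilon$ | $0^4$ | $1w$ | $0^{16}$ |

DEFINITION 7 (Reduction). For $P\ge1$, the distribution $\mathcal D$ on pairs $\langle x,y\rangle$ is obtained by concatenating $P$ independent rounds. Put
$$n_0=R\big((|Z|+6)M+\sigma+11\big),\qquad n=Pn_0.$$

THEOREM 1. *We have $|\Sigma|\le n_0\le(Ns)^{O(1)}$. Pairs from $\mathcal D$ consist of strings of length at most $n$ and can be sampled in time polynomial in $N$, $s$ and $P$. If the instance has value 1, then one fine morphism maps $x$ to $y$ for every pair in the support of $\mathcal D$.*

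*Proof.* The strings $X_i$ and the first product in $Y_0$ have total length at most $|Z|RM$. The second product in $Y_0$ has length at most $RM$. The strings $W_0,W_1$ together have length at most $R(M+\sigma+11)$, and $Y_1,Y_2$ have length at most $2RM$ each. The output of a round is also no longer than $n_0$. This gives the bounds on size and time.

Let $\phi$ satisfy every edge. Consider one round and put $a=\phi(u)$. Since $\phi(v)=\pi_e(a)$, the image of $X_0\cdots X_TY_0$ under $f_\phi$ is a run of
$$(|Z|-2)M+r_{u,a}+r_{v,\pi_e(a)}+M-p^0_a=(|Z|-1)M-c+t_a-p^0_a$$
zeros. If $b_a=0$, then $p_a^0=t_a$, the string $W_0$ contributes $0^M1w$, and $Y_1W_1Y_2$ contributes $0^{2M}$. If $b_a=1$, then $p^1_a=t_a$, the string $W_0$ is erased, $Y_1$ extends the run to length $|Z|M-c$, and $W_1Y_2$ contributes $1w0^{2M}$. In both cases the image is the output of the round. □

As usual, uniform choices from finite ranges can be simulated by coin flips with exponentially small statistical error and without leaving the support. We ignore this error.

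### 3.3. Analysis of one round

The aim of this section is to show that, when the value is small, an automaton with $2^\sigma$ states cannot determine the parity of $c$ from the head of a round.

Several ideas are borrowed. Reading short lists of labels off sparse linear combinations goes back to Arora et al. (1997). The greedy conditioning in Lemma 1 is in the spirit of presampling (Unruh, 2007). Lemma 2 is a variant of the pattern matrix bound of Sherstov (2011). Presenting $r$ as a sum of many independent tables follows the approach of Hosseini et al. (2019) to linear sketches.

Given an edge $e=(u,v)$ and a table $\rho$, let $\rho_{\rm out}$ consist of the rows other than $u$ and $v$. For $F\subseteq A$, let
$$\lambda_F(\rho)=(\rho_{u,a}+\rho_{v,\pi_e(a)})_{a\in F}.$$
Adding a number to a vector means adding it to every coordinate. Distances between random variables are total variation distances.

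LEMMA 1. *Suppose the value is at most $2^{-37}s^{-4}$. Let $\rho$ be distributed like $r^1$, and let $g=g(\rho)$ take at most $2^\sigma$ values. Then at least $31/32$ of the edges have the following property: for every $F\subseteq A$ with $|F|\le k$, the distance between*
$$(g,\rho_{\rm out},\lambda_F(\rho))\quad\text{and}\quad(g,\rho_{\rm out},\lambda_F(\rho)+1)$$
*is at most $1/4$.*

*Proof.* For a vertex $z$, let $\rho_{-z}$ consist of all other rows, and let $\rho_{z,F}$ consist of the entries of row $z$ in the columns $F$. Construct a list $L_z\subseteq A$, starting from the empty set. As long as some $F\subseteq A\setminus L_z$ with $|F|\le k$ has conditional mutual information
$$I(g;\rho_{z,F}\mid\rho_{z,L_z},\rho_{-z})>1/512,$$
add $F$ to $L_z$. By the chain rule these amounts sum to at most $H(g)\le\sigma$. Hence $|L_z|\le512k\sigma\le2^{16}s^2$.

Let $\rho'$ be an independent copy of $\rho$. The entries of $\rho$ are independent, so the displayed information equals $I(g,\rho_{z,L_z},\rho_{-z};\rho_{z,F})$. Pinsker's inequality therefore gives the following for the final lists.

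($*$) If $F\cap L_z=\emptyset$ and $|F|\le k$, then $(g,\rho_{z,L_z},\rho_{-z},\rho_{z,F})$ is within distance $1/32$ of $(g,\rho_{z,L_z},\rho_{-z},\rho'_{z,F})$.

Label each vertex by a random member of its list, or arbitrarily if the list is empty. This satisfies each edge having $\pi_e(L_u)\cap L_v\ne\emptyset$ with probability at least $2^{-32}s^{-4}$. By the bound on the value, at most $1/32$ of the edges are of that kind.

Take any other edge and any $F$ with $|F|\le k$. Put $F_1=F\cap L_u$ and $F_2=F\setminus L_u$. For $j\in\{0,1\}$, modify $(g,\rho_{\rm out},\lambda_F(\rho)+j)$ in four steps, leaving $g=g(\rho)$ unchanged throughout.

1. In the coordinates $a\in F_2$, replace $\rho_{u,a}$ by $\rho'_{u,a}$. By ($*$) at $u$, this moves the distribution by at most $1/32$.
2. In those coordinates, drop the summand $\rho_{v,\pi_e(a)}+j$. It is at most $K$, and the $\rho'_{u,a}$ are independent and uniform on $[K^2]$. The cost is at most $k/K=1/32$.
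3. In the coordinates $a\in F_1$, replace $\rho_{v,\pi_e(a)}$ by $\rho'_{v,\pi_e(a)}$. Before this step the tuple is a function of $g$, $\rho_{-v}$, $\rho_{v,\pi_e(F_1)}$ and the independent row $\rho'_u$. As $\pi_e(F_1)$ avoids $L_v$, ($*$) at $v$ bounds the cost by $1/32$.
4. Drop $j$ from the coordinates in $F_1$. This amounts to shifting at most $k$ independent variables, uniform on $[K]$, by $j$. The cost is at most $1/32$.

The resulting distribution does not depend on $j$, and it is within $1/8$ of both original ones. □

For a function $G:[M]^A\to\mathbb R$, let $G_F$ be obtained by averaging over the coordinates outside $F$. Norms of such functions refer to the uniform probability measure. For $p=(p^0,p^1)$, write $p[b]=(p_a^{b_a})_{a\in A}$.

LEMMA 2. *Let $p\in[M]^A\times[M]^A$ and $b\in\{0,1\}^A$ be uniform and independent. For all functions $\alpha,\beta$ with values in $[-1,1]$,*
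$$\big|\mathbb E\,G(p[b])\,\alpha(p)\beta(b)\big|\le2^{-k/2}\|G\|_\infty+M^{k/2}\sum_{|F|\le k}\|G_F\|_1.$$

*Proof.* By Cauchy–Schwarz, the square of the left side is at most
$$\mathbb E_{b,b'}\,\beta(b)\beta(b')\,\mathbb E_p\,G(p[b])G(p[b']),$$
where $b'$ is an independent copy of $b$. The inner expectation equals $\|G_J\|_2^2$, where $J=\{a:b_a=b'_a\}$ is a uniform subset of $A$. So the square is at most $\mathbb E_J\|G_J\|_2^2$.

The Efron–Stein decomposition (O'Donnell, 2014, Section 8.3) provides pairwise orthogonal functions $G^{=F}$ with $G_J=\sum_{F\subseteq J}G^{=F}$ for all $J$. Thus
$$\mathbb E_J\|G_J\|_2^2=\sum_F2^{-|F|}\|G^{=F}\|_2^2\le2^{-k}\|G\|_\infty^2+\sum_{|F|\le k}\|G_F\|_2^2.$$
Take square roots and use $\|G_F\|_2\le M^{|F|/2}\|G_F\|_1$. □

LEMMA 3. *Suppose the value is at most $2^{-37}s^{-4}$. A deterministic automaton with at most $2^\sigma$ states that reads the head of a round, and then guesses the parity of $c$ from its state, is correct with probability at most $3/5$.*

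*Proof.* Represent the guess by $\chi\in\{-1,1\}$. It suffices to show that $\mathbb E(-1)^c\chi\le1/8$.

Call an edge *safe* for a state if it has the property in Lemma 1 when $g(r^1)$ is the state reached from there by reading $X_1$. Let $q_i$ be the state after $X_0\cdots X_i$, and call $q=(q_0,\dots,q_T)$ the *path*. A path is *good* for $e$ if $e$ is safe for $q_{i-1}$ for at least $T/2$ of the indices $1\le i\le T$.

The path is independent of $e$. By Lemma 1 and Markov's inequality, it fails to be good with probability at most $1/16$. We now fix $e$ and $w$, and show that the good paths contribute at most $1/16$ to the expectation.

Let $o=(r^0_{\rm out},\dots,r^T_{\rm out})$. For a sequence of states $q$ and for $\tau\in[M]^A$, define
$$G^{q,o}(\tau)=M^R\;\mathbb E\big[(-1)^c\,\mathbf 1[\text{the path is }q]\,\mathbf 1[t=\tau]\ \big|\ o\big].$$
The guess is a function of $q_T$, $o$, $p$ and $b$. By Definition 5, the contribution of the path $q$, given $o$, is
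$$\mathbb E_{p,b}\,G^{q,o}(p[b])\,\chi(q_T,o,p,b),$$
where $p$ and $b$ are now uniform and independent.

With $o$ fixed, $Y_0$ and $Y_1$ depend only on $p$, while $W_0$ and $W_1$ depend only on $b$. Splitting according to the states after $Y_0$, $W_0$ and $Y_1$ therefore writes $\chi$ as a sum of at most $2^{3\sigma}$ products $\alpha(p)\beta(b)$ with $|\alpha|,|\beta|\le1$. By Lemma 2, the good paths contribute at most
$$2^{3\sigma}\Big(2^{-k/2}\,\mathbb E_o\sum_q\|G^{q,o}\|_\infty+M^{k/2}\sum_{|F|\le k}\ \sum_{q\text{ good}}\mathbb E_o\|G^{q,o}_F\|_1\Big).\tag{1}$$

*The first sum.* Take absolute values in the definition of $G^{q,o}$, and drop the condition that $X_0$ leads to $q_0$. Given $o$, the other tables and $c$, the event $t=\tau$ has probability at most $(RB)^{-R}$, because row $u$ of $r^0$ is uniform. Hence
$$\|G^{q,o}\|_\infty\le(1+1/R)^R\prod_{i=1}^T\Pr[X_i\text{ leads from }q_{i-1}\text{ to }q_i\mid o].$$
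For each $q_0$ these products sum to 1. So $\sum_q\|G^{q,o}\|_\infty\le3\cdot2^\sigma$.

*The second sum.* Fix $F$. The number $\|G_F^{q,o}\|_1$ is the total absolute mass of the signed measure
$$\xi\mapsto\mathbb E\big[(-1)^c\,\mathbf 1[\text{the path is }q]\,\mathbf 1[t_F=\xi]\mid o\big]$$
on $\mathbb Z^F$. We have $t_F=r^0_{u,F}+\sum_{i=1}^T(\lambda_F(r^i)+c_i)$. By independence, the measure is a convolution $\nu_0*\cdots*\nu_T$. Here $\nu_0$ is nonnegative, with mass $\Pr[X_0\text{ leads to }q_0\mid r^0_{\rm out}]$, and for $i\ge1$
$$\nu_i(\xi)=\mathbb E\big[(-1)^{c_i}\mathbf 1[X_i\text{ leads from }q_{i-1}\text{ to }q_i]\,\mathbf 1[\lambda_F(r^i)+c_i=\xi]\mid r^i_{\rm out}\big].$$
Put $d(q_{i-1},q_i)=\mathbb E\sum_\xi|\nu_i(\xi)|$. Absolute mass is submultiplicative under convolution, and the $r^i_{\rm out}$ are independent. Therefore
$$\mathbb E_o\|G_F^{q,o}\|_1\le\Pr[X_0\text{ leads to }q_0]\prod_{i=1}^Td(q_{i-1},q_i).$$

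The row sum $\sum_{q_i}d(q_{i-1},q_i)$ is exactly the distance considered in Lemma 1. It is at most 1 in general, and at most $1/4$ when $e$ is safe for $q_{i-1}$. Multiplying the safe rows of $d$ by 4 thus keeps all row sums at most 1, and multiplies the weight of every good path by at least $2^T$. It follows that
$$\sum_{q\text{ good}}\mathbb E_o\|G_F^{q,o}\|_1\le2^{-T}\le M^{-2k}.$$

There are at most $(R+1)^k\le M^k$ sets $F$. So (1) is at most
$$2^{3\sigma}\big(3\cdot2^{\sigma-k/2}+M^{-k/2}\big)\le2^{4\sigma+2-k/2}=1/16.\qquad\square$$

### 3.4. Main result

A transducer need not write its output in step with the rounds. The payloads limit how often it can fall behind.

LEMMA 4. *Suppose the value is at most $2^{-37}s^{-4}$ and $4n\le2^s$. Every transducer $h$ with at most $2^{2s}$ states satisfies*
$$\Pr_{\mathcal D}[h(x)=y]\le2^{1-P/10}.$$

*Proof.* Call round $i$ *timely* if the output written by the end of its head agrees with $y$ up to and including the 1 that precedes the $i$th payload. This event depends only on the first $i$ rounds.

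Condition on the first $i-1$ rounds. This fixes the state of $h$, its output so far, and the length $m$ of the reference output of those rounds. Consider an automaton that simulates $h$ on the next head and records the parity of the position of the first 1 beyond position $m$ of the output. Until that 1 appears, it counts output symbols up to $n$. It needs at most $(n+1)2^{2s}+2\le2^\sigma$ states. If the round is timely, the position in question is $m+|Z|M-c+1$, which gives the parity of $c$.

By Lemma 3, each round is therefore timely with conditional probability at most $3/5$. The number of timely rounds is dominated by a binomial variable with parameters $P$ and $3/5$. By Hoeffding's inequality it exceeds $4P/5$ with probability at most $\exp(-2P/25)$.

Next fix a set $J$ of rounds, and fix all random data except the payloads of the rounds in $J$. Suppose that $h(x)=y$ and that no round in $J$ is timely. Then each of these payloads is written entirely after the head of its round has been read.

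We claim that the states at the ends of these heads determine the payloads. Go through $J$ from last to first. The input after the head of round $i$ involves only payloads of later rounds, which are fixed or already recovered. The state therefore determines the rest of the output. The $i$th payload occurs in it at a known distance from the end, which proves the claim.

The supposed event thus has probability at most $(2^{2s}/2^{\sigma+10})^{|J|}\le2^{-10|J|}$. Summing over all $J$ with $|J|\ge P/5$ gives at most $2^{-P}$. Finally, $\exp(-2P/25)+2^{-P}\le2^{1-P/10}$. □

THEOREM 2. *Suppose the value is at most $2^{-37}s^{-4}$ and $4n\le2^s$. Every transducer $h$ with at most $2^s$ states satisfies*
$$\Pr_{\mathcal D}\Big[\mathrm{Lev}(h(x),y)\le\frac{P}{20\log(13n)}\Big]\le2^{1-P/20}.$$

*Proof.* Let $\Delta=\lfloor P/(20\log(13n))\rfloor$. If $\mathrm{Lev}(h(x),y)\le\Delta$, then $|h(x)|\le2n$, and some script of at most $\Delta$ edits turns $h(x)$ into $y$. Each edit is a deletion, a flip, or one of two insertions, attached to a position in $\{0,\dots,2n\}$ of the unedited string. There are at most $(8n+5)^\Delta\le(13n)^\Delta\le2^{P/20}$ scripts.

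A fixed script can be built into the transducer by adding a counter for the unedited output, with $2n+2\le2^s$ values. The resulting transducer has at most $2^{2s}$ states. Apply Lemma 4 to each script and add the probabilities. □

Theorems 1 and 2 combine to give the main result.

THEOREM 3. *Let $C\ge1$ and $0<\gamma<1$.*

1. *If there is a $\gamma$-weak learner with memory $(\log n)^C$, then* NP = RP.
2. *If there is a $\gamma$-weak learner with memory $2^{(\log n)^{1-\gamma}}$, then every problem in* NP *has a bounded-error randomized algorithm running in quasi-polynomial time.*

*Proof.* Given a Label Cover instance and $s$, take $P=n_0^{\lceil2/\gamma\rceil-1}$. Then $s\le n\le(Ns)^{O(1)}$ and $P\ge n^{1-\gamma/2}$. For large $n$, the distance threshold in Theorem 2 is at least $n^{1-\gamma}$. Assume for the moment that

(a) $s$ is at least $\log(4n)$ and at least the learner's memory bound at $n$;

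(b) the soundness is at most $2^{-37}s^{-4}$.

Run the learner on examples from $\mathcal D$, and test on a fresh pair whether $\mathrm{Lev}(h(x),y)\le n^{1-\gamma}$. A run that violates the time bound, the memory bound or the output format counts as a failure. On a yes-instance the test succeeds with probability at least $n^{-O(1)}$, by Theorem 1. On a no-instance it succeeds with probability at most $2^{1-\sqrt n/20}$, by Theorem 2. Polynomially many repetitions therefore decide the instance with bounded error in time $(Ns)^{O(1)}$.

For part 1, use (LC1) with $\alpha=4C+5$, and let $s=\lceil(\log N)^{C+1}\rceil$. Since $\log n=O(\log N)$, conditions (a) and (b) hold for large $N$. Hence NP $\subseteq$ BPP, which implies NP = RP by the self-reducibility of SAT.

For part 2, use (LC2) with $j=\lceil(\log m)^{1/\gamma}\rceil$, and let $s=\lfloor2^{j/5}\rfloor$. Then $\log n=O(j\log m)=O(j^{1+\gamma})$, so
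$$(\log n)^{1-\gamma}=O(j^{1-\gamma^2})=o(\log s).$$
Conditions (a) and (b) hold for large $m$, and 3SAT is decided in time $m^{O(j)}$. □

### 3.5. Consequences

The reduction also turns the consistency problem of Jansche (2004) into a gap problem. Fix an integer $C\ge1$ and $0<\gamma<1$.

PROBLEM 2 (Gap Fine Morphism Consistency). *Instance:* A number $n$ and a dictionary $D$ with $n^C$ entries, such that $|\Sigma|\le n$ and all strings have length at most $n$. *Question:* Which of the following holds, given that one does?

- Some fine morphism is consistent with $D$.
- For every $m$, every streaming program with $(\log n)^C$ bits of memory and a description of $m$ bits comes within edit distance $n^{1-\gamma}$ of the reference output on at most $m/n^{1-\gamma}$ entries.

A prefix tree stores entries verbatim at a cost of $n(\log n)^{O(1)}$ description bits each, and needs $O(\log n)$ bits of memory. In the second case, then, no program within the memory bound does much better than rote storage.

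THEOREM 4. *Problem 2 is* NP-*hard under randomized polynomial-time reductions that never err on yes-instances.*

*Proof.* Choose the parameters as in part 1 of Theorem 3, and draw $n^C$ independent entries from $\mathcal D$. Theorem 1 handles yes-instances. On a no-instance, fix a program of $m\ge1$ bits and let $j=\lfloor m/n^{1-\gamma}\rfloor+1$. By Theorem 2, for large $n$, the probability that the program is close on at least $j$ entries is at most
$$(n^C2^{1-P/20})^j\le2^{-jP/30}\le2^{-mn^{\gamma/2}/30}.$$
The sum over all $m$ and the at most $2^m$ programs of each length is $o(1)$. □

The complexity assumption in part 1 of Theorem 3 cannot be weakened. If NP = RP, a consistent fine morphism can be found in randomized polynomial time. There are at most $3^n$ fine morphisms, so this yields a PAC learner (Blumer et al., 1987), and its hypotheses need no memory.

Both deletions and a second output symbol are necessary. Without deletions, a consistent morphism can be read off the examples, as Jansche (2004) observes. With one output symbol, choose a prime between $n+1$ and $2n$. Each example gives a linear equation for the lengths of the images of the symbols, and Gaussian elimination solves these equations modulo the prime. A program that adds up the resulting weights and writes that many symbols at the end is consistent and uses $O(\log n)$ bits. There are at most $(2n)^n$ such programs, so this too is a PAC learner.

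## 4. Conclusions and directions for further research

The hardness of learning fine morphisms survives a large relaxation of both the hypothesis space and the criterion of success. Although the target needs no memory, an efficient learner cannot compensate for the missing alignment with quasi-polynomially many states unless NP = RP. Under the stronger assumption in Theorem 3, it cannot do so with almost exponentially many.

### 4.1. Polynomial memory

We have not proved NP-hardness for $n^{\Omega(1)}$ bits of memory. The only missing ingredient is a better bound for Label Cover. If that problem is NP-hard with soundness $N^{-\beta}$ for some $\beta>0$, as the Projection Games Conjecture implies (Moshkovitz, 2015), then the proof of Theorem 3 applies with $s=\lfloor N^{\beta/5}\rfloor$. It rules out memory $n^{\eta}$ for some $\eta>0$ depending on $\beta$ and $\gamma$, unless NP = RP.

### 4.2. Other hypotheses and losses

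The proof depends on the tables being read before the edge is known. It therefore says nothing about hypotheses that make a second pass or guess the edge nondeterministically. It would be interesting to know whether comparable memory bounds hold for them. We also leave open whether the edit distance $n^{1-\gamma}$ can be replaced by a constant fraction of the output length.
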